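# When Does Stochastic Optimization Select Minima by a Regularizer? Locality, Universality, and Hardness in the Small-Stepsize Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the minimizers of a smooth loss form a compact connected manifold with nondegenerate normal Hessian. As the stepsize tends to zero, stochastic gradient descent with nondegenerate noise spreads over this manifold with a limiting density. For isotropic noise the density is a function of sharpness. We ask when any formula of this kind exists. First, among positive definite covariances that depend on the position and the Hessian, we classify those for which the relative weight of two minimizers is determined by the loss near these two points. A constant covariance has this property if and only if it is a multiple of the identity. Second, in sufficiently high codimension, isotropic noise together with one noisy label can produce any smooth positive density. This can be done with the Hessian and the covariance equal at all minimizers up to rotation. Third, for the same noise and least-squares losses with quadratic residuals and binary coefficients, deciding which of two minimizers has the larger limiting density is PSPACE-hard. Unless P = PSPACE, no regularizer computable in polynomial time, local or not, describes selection for all such losses.

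## 1 Introduction

The implicit bias of an optimizer is usually explained by naming a regularizer: a quantity attached to each minimizer, such as its sharpness, that the optimizer tends to make small. We study when such an explanation is possible for stochastic gradient descent (SGD),

$$x_{k+1}=x_k-\varepsilon g(x_k;\xi_k),\qquad \mathbb E\,g(x;\xi)=\nabla f(x),\qquad \operatorname{Cov}g(x;\xi)=2D(x).\tag{1}$$

Let the minimizers of $f$ form a compact connected manifold $\mathcal M$, with normal Hessian $H\succ0$, and let $D\succ0$. In the long run, and as $\varepsilon\to0$, iterates started near $\mathcal M$ are distributed on it with a density $\rho$. For $D=I$ one has $\rho\propto\det H^{-1/2}$, so $\log\det H$ acts as a regularizer.

X. Li, Shen, Hsieh, and He treat general $D$ through the diffusion approximation and a WKB ansatz. They write $\rho$ as a noise-modified sharpness factor times a prefactor $c_0$, which solves an elliptic equation on $\mathcal M$. They solve that equation for isotropic noise and point out that it is nontrivial otherwise.

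Their equation does not settle whether a regularizer exists. Its coefficients are highly structured, since they all come from one Hessian field and one covariance. The solution could therefore still be a local expression, perhaps involving higher derivatives of $f$, or at least an efficiently computable one. We address both possibilities.

1. **Locality.** We classify the covariances $D(u,H)\succ0$ for which $\rho(u)/\rho(v)$ depends only on the loss near $u$ and $v$ (Theorem 3.1). Whenever a local formula exists, it involves no derivative of $f$ beyond the second. For constant $D$, on any fixed $\mathcal M$, one exists only if $D$ is isotropic (Corollary 3.1).
2. **Universality.** Let $\mathcal M\subset\mathbb R^q$ and work in $\mathbb R^{5q+1}$. With $D=I+\delta ee^\top$, for a unit vector $e$ and any $\delta>0$, every smooth drift on $\mathcal M$ occurs for some loss. The loss can be chosen so that every rotation-invariant function of the Hessian and the covariance is constant on $\mathcal M$ (Theorem 3.2).
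3. **Hardness.** For this noise, comparing $\rho$ at two given minimizers is PSPACE-hard, already for sums of squares of quadratic polynomials with binary coefficients (Theorem 3.3). For $\delta=0$ the same comparison takes two determinants.

All results concern the discrete algorithm (1), and none assumes a WKB expansion.

### 1.1 Related work

**Dynamics on a manifold of minimizers.** The limiting diffusion on $\mathcal M$ is due to Katzenberger (1991) and, for SGD, to Z. Li, Wang, and Arora (2022). We take it as our starting point. Regularizers are known for special noise: the determinant of the Hessian for isotropic noise (Hwang 1980), and its trace for uniform label noise (Blanc et al. 2020; Damian, Ma, and Lee 2021). Shalova, Schlichting, and Peletier (2024) treat other injection schemes. Xu et al. (2026) use a minimal-fluctuation ansatz to show, in a solvable model, that unequal label noise can favor sharper minima. Azizian et al. (2024) rank the components of the critical set by large deviations, which does not separate points of one component.

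**Nonequilibrium effects and negative results.** Landauer (1975) observed that the relative occupation of two states can depend on the noise along the route between them. Chaudhari and Soatto (2018) argued that anisotropic noise makes SGD circulate. Razin and Cohen (2020) and Vardi and Shamir (2021) rule out classes of regularizers for gradient flow in specific models. We are not aware of an earlier necessary and sufficient condition for locality of $\rho$, or of a complexity lower bound for it.

**Computation by dynamical systems.** Chatziafratis, Roughgarden, and Wang (2019) encode polynomial-space computation in online gradient descent, using a designed sequence of examples. Papadimitriou and Vishnoi (2016) and Braverman, Rojas, and Schneider (2017) study the complexity of limit cycles and invariant measures of general systems. In our setting the mean dynamics is a gradient flow, the noise is i.i.d. with constant covariance, and the stepsize vanishes.

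**Borrowed tools.** We use a linearization against harmonic functions in the manner of Calderón (1980) and the universal connections of Narasimhan and Ramanan (1961). The hardness proof uses the two-register simulation of Branicky (1995) and Graça, Campagnolo, and Buescu (2008), and a gradient estimate in the manner of Cheng and Yau (1975).

## 2 Setting and the Limiting Density

### 2.1 Assumptions

**Assumption 2.1** (Loss). *The function $f\ge0$ is smooth on $\mathbb R^d$. Its zero set $\mathcal M$ is a compact connected submanifold without boundary, of dimension $0<n<d$. At each $u\in\mathcal M$, the restriction $H(u)$ of $\nabla^2f(u)$ to the normal space $N_u$ is positive definite.*

**Assumption 2.2** (Noise). *The $\xi_k$ are i.i.d. Near $\mathcal M$, the oracle $g$ is bounded and $D$ is smooth and positive definite.*

Only a neighborhood of $\mathcal M$ matters, and $f$ may have other critical points. A loss defined near $\mathcal M$ is understood to be extended by positive values. Every smooth positive definite field $H$ is the normal Hessian of a loss, namely

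$$f(u+r)=\tfrac12\langle H(u)r,r\rangle,\qquad u\in\mathcal M,\ r\in N_u.\tag{2}$$

### 2.2 The Reduced Operator

Let $a$ and $D_N$ be the tangential and normal diagonal blocks of $D$. Let $C\succ0$ solve

$$HC+CH=2D_N.\tag{3}$$

Write $\mathrm{II}$ for the second fundamental form, $(e_i)$ for an orthonormal tangent frame, and $\nabla_pH$ for the derivative of $H$ along $p$ in the normal connection. Define tangent fields $m,b$ and an operator $L$ on $\mathcal M$ by

$$\langle m,p\rangle=2\sum_i\langle De_i,\mathrm{II}(e_i,p)\rangle,\qquad \langle b,p\rangle=\langle m,p\rangle-\tfrac12\operatorname{tr}(C\nabla_pH),$$

$$L\phi=\operatorname{tr}(a\nabla^2\phi)+\langle b,\nabla\phi\rangle.\tag{4}$$

Since $L$ is elliptic, exactly one probability measure annihilates its range. This measure has a smooth positive density $\rho$, characterized by

$$\operatorname{div}j=0,\qquad j:=\rho b-\operatorname{div}(\rho a).\tag{5}$$

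We call $j$ the *current*.

**Proposition 2.1** (Long-run law). *Under Assumptions 2.1 and 2.2, $\mathcal M$ has a neighborhood $U$ with the following property. If $x_0\in U$, $\varepsilon^2k_\varepsilon\to\infty$ and $\varepsilon\log k_\varepsilon\to0$, then*

$$\frac1{k_\varepsilon}\sum_{k<k_\varepsilon}\operatorname{Law}(x_k)\ \Longrightarrow\ \rho\,d\mathcal M\qquad(\varepsilon\to0).$$

*Any invariant laws of (1) supported in $U$ have the same limit.*

The operator (4) is the generator found by Z. Li, Wang, and Arora (2022). Appendix A.1 gives a short proof of this long-run form. In the notation of X. Li et al., (3) is their Riccati equation for $C^{-1}=\partial_r^2V$, and $\rho$ corresponds to $c_0\det C^{1/2}$.

## 3 Existence and Nonexistence of Regularizers

Proofs for this section are in Appendix B.

### 3.1 Classification of Local Selection

Fix $\mathcal M$. Let $\mathcal P$ be the bundle of pairs $(u,H)$, with $u\in\mathcal M$ and $H$ positive definite on $N_u$. A *noise law* is a smooth map $(u,H)\mapsto D(u,H)\succ0$. It prescribes the covariance on $\mathcal M$ for every loss, and it makes $a$, $C$ and $m$ functions on $\mathcal P$.

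**Definition 3.1** (Locality). A noise law is *local* if any two losses with zero set $\mathcal M$ that agree near two points $u,v\in\mathcal M$ give the same ratio $\rho(u)/\rho(v)$.

Any formula $\rho\propto e^{-R}$ implies locality, provided $R(u)$ depends only on the loss near $u$. No regularity of $R$ is required, and $R$ may involve derivatives of all orders.

For a function on $\mathcal P$, a prime denotes the derivative in $H$. The symbol $\nabla^{\mathrm h}$ denotes the derivative in $u$ with $H$ transported in parallel.

**Theorem 3.1** (Classification). *For a noise law, the following are equivalent.*

*(i) It is local.*

*(ii) There is a smooth $\psi>0$ on $\mathcal P$ such that $\rho(u)\propto\psi(u,H(u))$ for every loss.*

*(iii) There are smooth functions $\psi>0$ and $\varphi$ on $\mathcal P$, a symmetric tensor $a_0$ on $\mathcal M$, and a divergence-free field $j_0$ on $\mathcal M$, such that for all symmetric $E$,*

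$$\psi a=\varphi I+a_0,\qquad \psi\operatorname{tr}(CE)=-2\varphi'[E],\qquad \psi m=\nabla^{\mathrm h}\varphi+\operatorname{div}a_0+j_0.\tag{6}$$

*The same $\psi$ serves in (ii) and (iii).*

In particular, allowing higher derivatives of the loss never produces a local formula where the Hessian alone does not.

### 3.2 Constant and Hessian-Dependent Noise

For the usual noise models, (6) can be solved completely.

**Corollary 3.1.** *Fix $\mathcal M$ as in Assumption 2.1.*

*(a) Suppose $D=D(u)$ does not depend on the loss. It is local if and only if*

$$a=\lambda I,\qquad D_N=\kappa\lambda I,\qquad m=\lambda\nabla\Phi$$

*for functions $\lambda>0$ and $\Phi$ on $\mathcal M$ and a constant $\kappa>0$. In that case $\rho\propto\lambda^{-1}e^{\Phi}\det H^{-\kappa/2}$.*

*(b) A constant $D$ is local if and only if it is a multiple of the identity.*

*(c) Suppose $D=\Gamma(\nabla^2f)$, where $\Gamma(OAO^\top)=O\Gamma(A)O^\top$ for orthogonal $O$. Then $a=\lambda(H)I$. The law is local if and only if $H\mapsto H^{-1}D_N/\lambda$ is the gradient of a function $R(H)$. In that case $\rho\propto\lambda^{-1}e^{-R/2}$.*

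For example, $D=I+\sigma^2\nabla^2f$ is local, with $R=\log\det H+\sigma^2\operatorname{tr}H$. The law $D=I+(\nabla^2f)^2/\operatorname{tr}\nabla^2f$ is not local in codimension at least two, although it commutes with the Hessian.

### 3.3 One Noisy Label Is Universal

Consider a least-squares loss $f=\frac12\sum_iF_i^2$ whose first residual is a coordinate, $F_1(x)=\langle e,x\rangle$. Add isotropic noise to the gradient, and perturb the label of $F_1$ alone. With independent random signs $\xi\in\{\pm1\}^d$ and $\xi_0\in\{\pm1\}$, this gives

$$g=\nabla f+\sqrt2\,\xi+\sqrt{2\delta}\,\xi_0\nabla F_1,\qquad D=I+\delta ee^\top.\tag{7}$$

**Theorem 3.2** (Universality). *Let $\delta>0$. Let $\mathcal M\subset\mathbb R^q$ be a compact connected submanifold of positive dimension without boundary, and let $b$ be any smooth vector field on it. There is a loss on $\mathbb R^{5q+1}$ that satisfies Assumption 2.1 with zero set $\mathcal M\times\{0\}$ and has the above least-squares form near it. Under the noise (7), it has two properties.*

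1. *The reduced operator is $L=\Delta+\langle b,\nabla\cdot\rangle$.*
2. *For any two minimizers $u,v$, some orthogonal $O$ satisfies $O\nabla^2f(u)O^\top=\nabla^2f(v)$ and $ODO^\top=D$.*

*In particular, every smooth positive probability density $\rho$ occurs, by taking $b=\nabla\log\rho$.*

By the second property, the whole Hessian spectrum is constant on $\mathcal M$, and so is the noise-modified sharpness $\det C$. All selection then comes from the prefactor $c_0$, and $c_0$ is arbitrary.

**Corollary 3.2.** *Let $\mathcal M$ and $\delta$ be as in Theorem 3.2.*

*(a) Given distinct $u,v\in\mathcal M$ and $A>0$, there are two losses that coincide near $u$ and $v$ and for which, under (7), $\rho(u)/\rho(v)$ equals $e^A$ and $e^{-A}$ respectively.*

*(b) Take the loss of Theorem 3.2 and use no isotropic noise. Run single-sample SGD with random-sign label noise, of equal size on all residuals except $F_1$, scaled so that $D=\sigma^2\nabla^2f+\delta ee^\top$ on $\mathcal M$. For $x_0\in\mathcal M$, the iterate $x_{\lfloor t/\varepsilon^2\rfloor}$ converges in probability to the solution of $\dot u=b(u)$ started at $x_0$.*

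Part (a) shows that a local rule cannot even rank minimizers. Part (b) contrasts with uniform label noise, which always gives the gradient flow of $\operatorname{tr}H$.

### 3.4 No Efficient Regularizer

A nonlocal regularizer could still be useful if it were easy to evaluate. The next result excludes this in the worst case.

**Theorem 3.3** (Hardness). *Fix $\delta>0$. There is $c>0$ for which the following promise problem is PSPACE-hard under polynomial-time reductions.*

*The input, of length $s$, consists of polynomials $F_i$ of degree at most two with rational coefficients in binary, where $F_1$ is a coordinate, and two minimizers $x^+,x^-$ of $f=\frac12\sum_iF_i^2$. It is promised that:*

1. *$f$ satisfies Assumption 2.1, and all eigenvalues of $H$ lie in $[\frac12,5]$.*
2. *$\mathcal M$ is a graph over the product of $n$ unit circles in the first $2n$ coordinates. The points $x^\pm$ are specified by these coordinates, which are rational.*
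3. *Under the noise (7), $|\log\rho(x^+)-\log\rho(x^-)|\ge2^{s^c}$.*

*The task is to decide whether $\rho(x^+)>\rho(x^-)$.*

*On the instances produced by the reduction, any number of digits of the other coordinates of $x^\pm$ can be computed in polynomial time. On the same instances, setting $\delta=0$ gives $\rho(x^+)/\rho(x^-)\in[\frac12,2]$.*

Suppose a polynomial-time algorithm, given $f$ and access to the digits of a minimizer $x$, evaluated a function $R_f(x)$ with $\rho\propto e^{-R_f}$. Two evaluations would solve this problem, even with an additive error polynomial in $s$. Hence no such algorithm exists unless P = PSPACE.

## 4 Discussion

**The mechanism.** In Theorem 3.2, the Hessian couples the noisier direction $e$ to a plane of other normal directions. The fast normal fluctuations then circulate in that plane. If the plane turns as $u$ moves, the circulation exerts a tangential force. Lemma A.2 identifies this force as a connection form, which depends on how the plane turns and which no pointwise invariant of $(\nabla^2f,D)$ detects.

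**The scope.** Theorem 3.1 requires positive definite noise that depends on the loss only through its Hessian. Theorem 3.3 is a worst-case result. Its coefficients can be exponentially large, and the limit $\varepsilon\to0$ is taken for each fixed instance, so the relevant stepsizes may be exponentially small. It does not exclude regularizers for particular architectures or data distributions.

## 5 Conclusion

For a constant positive definite covariance, small-stepsize SGD weighs a manifold of minimizers by a local rule exactly when the noise is isotropic. For covariances that depend on the position and the Hessian, (6) lists all the local cases. One noisy label suffices to leave this list. In high codimension it can produce any drift on the manifold, and it makes the comparison of two minimizers PSPACE-hard. Unless P = PSPACE, the elliptic equation on $\mathcal M$ therefore has no general solution formula that can be evaluated efficiently.

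## References

Azizian, W., F. Iutzeler, J. Malick, and P. Mertikopoulos (2024). "What is the long-run distribution of stochastic gradient descent? A large deviations analysis". *ICML*.

Blanc, G., N. Gupta, G. Valiant, and P. Valiant (2020). "Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process". *COLT*.

Branicky, M. (1995). "Universal computation and other capabilities of hybrid and continuous dynamical systems". *Theoretical Computer Science* 138.

Braverman, M., C. Rojas, and J. Schneider (2017). "Tight space-noise tradeoffs in computing the ergodic measure". *Sbornik: Mathematics* 208.

Calderón, A. (1980). "On an inverse boundary value problem". *Seminar on Numerical Analysis and its Applications to Continuum Physics*.

Chatziafratis, V., T. Roughgarden, and J. Wang (2019). "On the computational power of online gradient descent". *COLT*.

Chaudhari, P. and S. Soatto (2018). "Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks". *ICLR*.

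Cheng, S.-Y. and S.-T. Yau (1975). "Differential equations on Riemannian manifolds and their geometric applications". *Comm. Pure Appl. Math.* 28.

Damian, A., T. Ma, and J. Lee (2021). "Label noise SGD provably prefers flat global minimizers". *NeurIPS*.

Graça, D., M. Campagnolo, and J. Buescu (2008). "Computability with polynomial differential equations". *Advances in Applied Mathematics* 40.

Hwang, C.-R. (1980). "Laplace's method revisited: weak convergence of probability measures". *Annals of Probability* 8.

Katzenberger, G. (1991). "Solutions of a stochastic differential equation forced onto a manifold by a large drift". *Annals of Probability* 19.

Landauer, R. (1975). "Inadequacy of entropy and entropy derivatives in characterizing the steady state". *Physical Review A* 12.

Li, X., Z. Shen, Y.-P. Hsieh, and N. He. "Minima selection in stochastic optimization: a long-time, small-stepsize perspective". Preprint.

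Li, Z., T. Wang, and S. Arora (2022). "What happens after SGD reaches zero loss? A mathematical framework". *ICLR*.

Narasimhan, M. S. and S. Ramanan (1961). "Existence of universal connections". *American Journal of Mathematics* 83.

Papadimitriou, C. and N. Vishnoi (2016). "On the computational complexity of limit cycles in dynamical systems". *ITCS*.

Razin, N. and N. Cohen (2020). "Implicit regularization in deep learning may not be explainable by norms". *NeurIPS*.

Shalova, A., A. Schlichting, and M. Peletier (2024). "Singular-limit analysis of gradient descent with noise injection". arXiv:2404.12293.

Vardi, G. and O. Shamir (2021). "Implicit regularization in ReLU networks with the square loss". *COLT*.

Xu, Y., P. Beneventano, I. Chuang, and L. Ziyin (2026). "Does SGD seek flatness or sharpness? An exactly solvable model". arXiv:2602.05065.

## A Auxiliary Results

### A.1 Proof of Proposition 2.1

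Write $x=u+r$ in a thin tube around $\mathcal M$, where $f\asymp|\nabla f|^2\asymp|r|^2$. Let $U_c$ be the part of the tube where $f<c$, and fix $c$ so that $U_{3c}$ is relatively compact in the tube. Take $U=U_c$. Let $T$ be the exit time from $U_{2c}$ and let $P$ be the transition operator. Below, $K$ and $c_1$ denote positive constants.

*Confinement.* For small fixed $\lambda>0$, Taylor's formula and Hoeffding's lemma give, on $U_{2c}$,

$$Pe^{\lambda f/\varepsilon}\le e^{-c_1f+K\varepsilon}e^{\lambda f/\varepsilon}\le e^{\lambda f/\varepsilon}+K.$$

Hence $\mathbb P(T\le k_\varepsilon)\le e^{-2\lambda c/\varepsilon}(e^{\lambda c/\varepsilon}+Kk_\varepsilon)\to0$.

The Hessian of $f^{3/2}$ is $O(|r|)$, so Young's inequality gives $Pf^{3/2}-f^{3/2}\le-c_1\varepsilon|r|^3+K\varepsilon^{5/2}$. Summing,

$$\frac1{k_\varepsilon}\mathbb E\sum_{k<k_\varepsilon\wedge T}|r_k|^3\le K\Big(\frac1{\varepsilon k_\varepsilon}+\varepsilon^{3/2}\Big)=o(\varepsilon).\tag{8}$$

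*Test functions.* Let $\phi$ be smooth on $\mathcal M$, put $p=\nabla\phi$, and solve $AH+HA=-\nabla_pH$. Set $\Psi(u+r)=\phi(u)+\frac12\langle Ar,r\rangle$. Then

$$\langle\nabla\Psi,\nabla f\rangle=\tfrac12\langle(AH+HA+\nabla_pH)r,r\rangle+O(|r|^3)=O(|r|^3).$$

On $\mathcal M$, the tangential, mixed and normal blocks of $\nabla^2\Psi$ are $\nabla^2\phi$, $\mathrm{II}(\cdot,p)$ and $A$. By (3), $\operatorname{tr}(D_NA)=-\frac12\operatorname{tr}(C\nabla_pH)$. Thus $\operatorname{tr}(D\nabla^2\Psi)=L\phi$ on $\mathcal M$, and

$$\varepsilon^{-2}(P\Psi-\Psi)=L\phi(u)+O(\varepsilon^{-1}|r|^3+|r|+\varepsilon).$$

Sum this identity up to $k_\varepsilon\wedge T$, divide by $k_\varepsilon$, and use (8). Every weak limit of the averaged laws is carried by $\mathcal M$ and annihilates $L\phi$, so it equals $\rho\,d\mathcal M$. The estimates are uniform in $x_0\in U$, which gives the statement for invariant laws. ∎

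### A.2 Jets of Harmonic Functions

**Lemma A.1.** *Fix $u\in\mathcal M$. As $h$ ranges over smooth solutions of $Lh=0$ near $u$, the pairs $(\nabla h(u),\nabla^2h(u))$ fill the hyperplane $\{(p,Y):\operatorname{tr}(aY)+\langle b,p\rangle=0\}$.*

*Proof.* In normal coordinates, rescale a ball of radius $t$ to the unit ball. As $t\to0$, the coefficients of the rescaled operator converge smoothly to those of $L_*=\operatorname{tr}(a(u)\nabla^2)$. Take a basis of the polynomials of degree at most two that vanish at $0$ and are annihilated by $L_*$. Its cardinality is the dimension of the hyperplane. Solve the rescaled Dirichlet problems with these boundary values. By Schauder estimates the solutions converge to the polynomials in $C^2$. Their jets at the center are therefore independent for small $t$. ∎

### A.3 The Force of a Turning Plane

Equip $\mathbb R\times\mathbb C^k$ with its real inner product. Write $y=(y_0,y')$ and $e=(1,0)$. For $z\in\mathbb C^k\setminus\{0\}$, define $H(z)$ by

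$$\langle H(z)y,y\rangle=|y|^2+\big(y_0+\langle z,y'\rangle\big)^2+\langle(1+i)z,y'\rangle^2.\tag{9}$$

**Lemma A.2.** *Let $C$ solve $HC+CH=2(I+\delta ee^\top)$. There are smooth functions $\omega_1,\omega_2$ on $(0,\infty)$, independent of $k$, such that*

$$-\tfrac12\operatorname{tr}(C\,dH)=\omega_1(|z|^2)\,\langle iz,dz\rangle+\omega_2(|z|^2)\,d|z|^2,\qquad\omega_1(1)=\frac\delta{45}.$$

*For $|z|=1$, the eigenvalues of $H(z)$ are $4$, $2$ and $1$, the last with multiplicity $2k-1$.*

*Proof.* Let $W$ be the space with orthonormal basis $e$, $z/|z|$, $iz/|z|$. In this basis $H|_W$ depends only on $|z|$, and $H=I$ on $W^\perp$. So $C$ is block diagonal, and $C|_W$ depends only on $|z|$.

A variation of $z$ orthogonal to $z$ and $iz$ changes only the off-diagonal blocks of $H$, so it contributes nothing to the trace. Variations along $z$ and $iz$ change only the $W$ block, by matrices that depend on $|z|$ alone. This proves the form of the identity.

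Now let $|z|=1$ and consider the variation $\dot z=iz$. On $W$,

$$H=\begin{pmatrix}2&1&0\\1&3&1\\0&1&2\end{pmatrix},\qquad\dot H=\begin{pmatrix}0&0&1\\0&-2&1\\1&1&2\end{pmatrix}.$$

This $H$ has eigenvalues $1,2,4$. Moreover $C=H^{-1}+\delta X$, where

$$X=\frac1{720}\begin{pmatrix}407&-94&27\\-94&36&-14\\27&-14&7\end{pmatrix}$$

satisfies $HX+XH=2ee^\top$. Finally, $\operatorname{tr}(H^{-1}\dot H)=0$ and $\operatorname{tr}(X\dot H)=-32/720=-2/45$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Let $\psi>0$ be smooth on $\mathcal P$. By the chain rule, the current (5) of the density $\psi(u,H(u))$ is

$$j=j^{\mathrm h}(u,H)+\sum_iQ[\nabla_{e_i}H]\,e_i,\tag{10}$$

where

$$j^{\mathrm h}=\psi m-\operatorname{div}^{\mathrm h}(\psi a),\qquad Q[E]=-\tfrac12\psi\operatorname{tr}(CE)I-(\psi a)'[E].$$

Note that $Q[E]$ is a symmetric matrix.

**(iii) ⇒ (ii) ⇒ (i).** Under (6), $Q=0$ and $j^{\mathrm h}=j_0$. So (5) holds for every loss, which gives (ii). Clearly (ii) implies (i).

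**(ii) ⇒ (iii).** The field (10) is divergence-free for every $H$. Replace $H$ by $H+\chi E$, where $\chi$ is a small function with $\chi(u)=0$ and $d\chi(u)=0$. This changes $\operatorname{div}j(u)$ by $\operatorname{tr}(Q[E]\nabla^2\chi(u))$. Since $Q[E]$ is symmetric, $Q=0$ on $\mathcal P$.

Now require only $\chi(u)=0$. The change in $\operatorname{div}j(u)$ is $\langle(j^{\mathrm h})'[E],\nabla\chi(u)\rangle$. Hence $j^{\mathrm h}$ does not depend on $H$, and it is a divergence-free field $j_0$.

Because $Q=0$, the trace-free part $a_0$ of $\psi a$ does not depend on $H$. With $\varphi=\frac1n\operatorname{tr}(\psi a)$, all three identities in (6) follow.

**(i) ⇒ (ii).** We use only losses of the form (2). Fix a field $H$, with operator $L$ and density $\rho$.

*Step 1: perturbations are invisible to harmonic functions.* Let $h$ be smooth on $\mathcal M$ with $Lh=0$ on a small ball $B$. Let $E$ be a symmetric field compactly supported in $B$, and let $L_t,\rho_t$ correspond to $H+tE$. Outside $B$ we have $L_t=L$, and locality gives $\rho_t=c_t\rho$ for a constant $c_t$. Since $\int\rho_tL_th=\int\rho Lh=0$,

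$$\int_B\rho_t(L_t-L)h=\int_B\rho_tL_th=c_t\int_B\rho Lh=0.$$

By uniqueness of the stationary measure, $\rho_t\to\rho$ weakly as $t\to0$. Dividing by $t$ therefore gives $\int\rho\,\dot Lh=0$, where, with $p=\nabla h$,

$$\dot Lh=\operatorname{tr}(a'[E]\nabla^2h)+\langle m'[E],p\rangle-\tfrac12\operatorname{tr}(C'[E]\nabla_pH)-\tfrac12\operatorname{tr}(C\nabla_pE).$$

*Step 2: a pointwise identity.* Integrate the last term by parts. Since $E$ is arbitrary, at each point of $B$ and for each symmetric $E$ we obtain

$$\operatorname{tr}\Big(\big(a'[E]+\tfrac12\operatorname{tr}(CE)I\big)\nabla^2h\Big)+\langle\Xi_E,\nabla h\rangle=0,\tag{11}$$

where

$$\begin{aligned}\langle\Xi_E,p\rangle={}&\tfrac12\operatorname{tr}(CE)\,\partial_p\log\rho+\langle m'[E],p\rangle+\tfrac12\operatorname{tr}(E\nabla^{\mathrm h}_pC)\\&+\tfrac12\operatorname{tr}(E\,C'[\nabla_pH])-\tfrac12\operatorname{tr}(C'[E]\nabla_pH).\end{aligned}$$

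By Lemma A.1, the operator in (11) is at each point a multiple of $L$:

$$a'[E]+\tfrac12\operatorname{tr}(CE)I=\mu_Ea,\qquad\Xi_E=\mu_Eb.\tag{12}$$

*Step 3: a universal one-form.* Take $E=I$, so that $\operatorname{tr}(CE)>0$. The trace of the first identity in (12) shows that $\mu_I$ is a smooth function on $\mathcal P$. The second identity can then be solved for $\partial_p\log\rho$. The result is linear in $(p,\nabla_pH)$, with coefficients that are smooth functions of $(u,H(u))$. So there is a single smooth one-form $\vartheta$ on $\mathcal P$ such that

$$d\log\rho=H^*\vartheta\qquad\text{for every field }H.$$

*Step 4: this form is exact.* Suppose $n\ge2$. Then $H^*d\vartheta=0$ for every $H$. Any two tangent vectors of $\mathcal P$ with independent projections to $\mathcal M$ are tangent to the graph of some $H$. Such pairs are dense, so $d\vartheta=0$.

Suppose $n=1$. Then $\int_{\mathcal M}H^*\vartheta=0$ for every $H$. The first variation gives $d\vartheta(E,H_*\partial_u)=0$ for all vertical $E$. As $H$ varies, the vectors $H_*\partial_u$ span the tangent space of $\mathcal P$. The vertical space has codimension one, so again $d\vartheta=0$.

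The fibers of $\mathcal P$ are convex, so $\mathcal P$ deformation retracts onto the graph of any $H$, where $\vartheta$ is exact. Hence $\vartheta=d\log\psi$ for a smooth $\psi>0$. Since $\mathcal M$ is connected, (ii) follows. ∎

### B.2 Proof of Corollary 3.1

**(a)** Assume locality. Since $a$ does not depend on $H$, the identity $Q=0$ reads $\psi'[E]\,a=-\frac12\psi\operatorname{tr}(CE)I$. Thus $a=\lambda(u)I$, and $C$ is the gradient in $H$ of $-2\lambda\log\psi$. In particular, $C'$ is self-adjoint.

Write $\mathcal L_AE=AE+EA$. Differentiating (3) gives $C'=-\mathcal L_H^{-1}\mathcal L_C$. Both factors are self-adjoint, so they commute. Their commutator satisfies

$$[\mathcal L_H,\mathcal L_C]E=[[H,C],E].$$

The antisymmetric matrix $[H,C]$ therefore commutes with every symmetric matrix, so it vanishes. Then $D_N=HC$ commutes with $H$. This holds for every $H$, so $D_N=\kappa(u)\lambda(u)I$.

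It follows that $\psi=\psi_0(u)\det H^{-\kappa/2}$ and

$$j_0=\psi\Big(m-\lambda\nabla\log(\lambda\psi_0)+\tfrac\lambda2\log\det H\,\nabla\kappa\Big).$$

The left side does not depend on $H$. Taking $H=tI$ with $t\to\infty$ gives $j_0=0$. The bracket then vanishes for every $H$. Hence $\kappa$ is constant and $m=\lambda\nabla\log(\lambda\psi_0)$.

Conversely, the stated density satisfies $b=\lambda\nabla\log(\lambda\rho)$, so its current is zero.

**(b)** If a constant $D$ is local, then (a) gives $\operatorname{tr}D=(n+(d-n)\kappa)\lambda$, so $\lambda$ is constant. Every unit vector $v$ is normal to $\mathcal M$ at a point that maximizes $\langle v,\cdot\rangle$. Thus $\langle Dv,v\rangle=\kappa\lambda$ for every unit $v$, and $D$ is scalar. The converse follows from (a).

**(c)** By equivariance, $\Gamma(A)$ preserves each eigenspace of $A$ and is scalar on it. Hence $a=\lambda(H)I$, $m=0$ and $C=H^{-1}D_N$. If the law is local, $Q=0$ gives $\operatorname{tr}(CE)/\lambda=-2(\log\psi\lambda)'[E]$, so $C/\lambda$ is a gradient.

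Conversely, suppose $C/\lambda$ is the gradient of $R$. By equivariance $R$ is orthogonally invariant, so $R(H(u))$ is well defined and $b=-\frac\lambda2\nabla[R(H(u))]$. The density $\lambda^{-1}e^{-R/2}$ then has zero current. ∎

### B.3 Proofs of Theorem 3.2 and Corollary 3.2

Write $b=(b_1,\dots,b_q)$ and $u=(u_1,\dots,u_q)$ in the coordinates of $\mathbb R^q$. For $N$ large, define $z:\mathcal M\to\mathbb C^{2q}$ by

$$z_{j,\pm}(u)=\Big(\frac1{2q}\pm\frac{45\,b_j(u)}{2\delta N}\Big)^{1/2}e^{\pm iNu_j}.$$

Then $|z|=1$ and

$$\langle iz,dz\rangle=\sum_{j,\pm}|z_{j,\pm}|^2(\pm N\,du_j)=\frac{45}\delta\sum_jb_j\,du_j.$$

Let $\Pi$ be the nearest-point projection onto $\mathcal M$. Near $\mathcal M\times\{0\}$ in $\mathbb R^q\times\mathbb R\times\mathbb C^{2q}$, set

$$f(x,y)=\tfrac12|x-\Pi x|^2+\tfrac12\langle H(z(\Pi x))y,y\rangle.$$

By (9), this is a least-squares loss with $F_1=y_0$ among its residuals.

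The normal bundle and its connection split into an $x$-part and a $y$-part. The normal Hessian is $I$ on the first and $H(z)$ on the second. Under (7), $a=I$ and $m=0$. By Lemma A.2 the drift is dual to $\sum_jb_j\,du_j$, so it equals $b$.

For the second property, take $O$ to be the direct sum of three maps:

- an orthogonal map of $\mathbb R^q$ that sends $T_u\mathcal M$ to $T_v\mathcal M$;
- the identity on $\mathbb Re$;
- a unitary map that sends $z(u)$ to $z(v)$.

This proves Theorem 3.2.

For Corollary 3.2(a), choose $\Phi$ constant near $u$ and near $v$, with $\Phi(u)-\Phi(v)=A$. Apply the construction to $b=\pm\nabla\Phi$ with the same $N$. The two losses agree near $u$ and $v$, and their densities are proportional to $e^{\pm\Phi}$.

For part (b), we use the main theorem of Z. Li, Wang, and Arora (2022). For noise drawn uniformly from a finite set, it states that $x_{\lfloor t/\varepsilon^2\rfloor}$ converges in law to the diffusion generated by (4), and it allows $D$ to be degenerate. Here $a=0$, $m=0$ and $C=\sigma^2I+\delta X$. The first term of $C$ contributes $-\frac{\sigma^2}2\nabla\operatorname{tr}H=0$ to the drift. The second contributes $b$, as above. ∎

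### B.4 A Diffusion That Computes

Fix a deterministic polynomial-space machine for a PSPACE-complete language. Encode its configurations on a given input as strings in $\{\pm1\}^\ell$, reserving the strings $\pm\mathbf 1$. We obtain an initial string $s^0$ and a NAND circuit $S$ of size polynomial in $\ell$, such that

$$S(\pm\mathbf 1)=\pm\mathbf 1,\qquad S^{2^\ell}(s^0)=\varsigma\mathbf 1.$$

Here $\varsigma=+1$ if the machine accepts and $\varsigma=-1$ otherwise. By padding, we may assume that $\ell$ exceeds any fixed constant. Call a positive number *moderate* if it and its inverse are at most $2^{\operatorname{poly}(\ell)}$.

A *program* is a sequence of products and rational affine combinations, starting from the sines and cosines of the angles of $\mathbb T^n$. All programs below have polynomial length, and their coefficients and intermediate values have moderate bounds. Their derivatives of each fixed order then have moderate bounds too. Indeed, by the product rule, the derivatives of a given order satisfy a linear recursion along the program, with source terms of lower order.

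**Lemma B.1** (Simulation). *Let $n=2\ell+1$. In polynomial time one can construct a program for a vector field $B$ on $\mathbb T^n$, two points $\theta^\pm$ with rational sines and cosines, and a moderate $\Lambda_*$, with the following property. Let $\Lambda\ge\Lambda_*$. Let $\mathsf g$ be a smooth metric and $b$ a smooth vector field such that*

$$\|\mathsf g-I\|_{C^2}\le2^{-\ell},\qquad\|b-\Lambda B\|_{C^2}\le2^{-\ell}.$$

*Then the stationary density $\rho$ of $L=\Delta_{\mathsf g}+\langle b,\nabla\cdot\rangle_{\mathsf g}$, with respect to Riemannian volume, satisfies*

$$\log\rho(\theta^\varsigma)-\log\rho(\theta^{-\varsigma})\ge2^\ell.$$

*Proof.* In Steps 1–5, $K$ and $c$ denote absolute positive constants. In coordinates, the second-order coefficient matrix of $L$ lies between $\frac12I$ and $2I$. Each first-order coefficient differs from that of $\Lambda B$ by at most $1$.

*Step 1: the vector field.* Replace each NAND gate by $1-\frac12(1+x)(1+x')$. This extends $S$ to a polynomial self-map of $[-1,1]^\ell$. It has a moderate Lipschitz constant $K_S\ge1$ in the maximum norm. Put

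$$M=2^{\ell+3},\qquad\varrho=\frac{c_0}{32nM^3},\qquad\gamma=\frac{\varrho}{40K_S},$$

where $c_0\in(0,1)$ is an absolute rational constant fixed in Step 3.

Iterating $t\mapsto(3t-t^3)/2$ a total of $O(\log(1/\gamma))$ times gives an odd polynomial $\operatorname{sg}:[-1,1]\to[-1,1]$ with $\operatorname{sg}(t)\ge1-\gamma$ for $t\ge\gamma$. Let $\operatorname{st}=(1+\operatorname{sg})/2$.

The angles are a clock $\tau$ and two registers $\alpha,\beta\in\mathbb T^\ell$. Define

$$q_0=\operatorname{st}(\sin\tau),\qquad q_1=\operatorname{st}\big(\tfrac12\sin M\tau-\tfrac14\big),\qquad q_2=\operatorname{st}\big(-\tfrac12\sin M\tau-\tfrac14\big).$$

Here $\sin M\tau$ is computed by repeated squaring of $e^{i\tau}$. With $\hat\alpha_j=\operatorname{sg}(\sin\alpha_j)$ and $\hat\beta_j=\operatorname{sg}(\sin\beta_j)$, define the inputs

$$\iota^\alpha=q_1\big[q_0s^0+(1-q_0)S(\hat\beta)\big]+(1-q_1)\hat\alpha,\qquad\iota^\beta=q_2\hat\alpha+(1-q_2)\hat\beta.$$

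They take values in $[-1,1]^\ell$. For the clock, and for each register angle $\theta$ with input $\iota$, set

$$B_\tau=\frac1{10M},\qquad B_\theta=\tfrac14(1+\cos\theta)\,\iota-\sin\theta.$$

In the coordinate $v=4\tan(\theta/2)$, the flow of $B$ is $\dot v=\iota-v$.

Let $\theta^\pm$ have $\tau=3\pi/2$ and all register coordinates $v$ equal to $\pm1$. Each register angle then has cosine $15/17$ and sine $\pm8/17$.

*Step 2: the registers avoid the antipode.* Let $\mu$ be the stationary law and $\theta$ a register angle. For $|\theta|\ge\pi/3$ we have $B_\theta\sin\theta\le-\frac12\sin^2\theta$. Put $V=e^{\lambda(1-\cos\theta)}$ with $\lambda=\Lambda/8$. On $|\theta|\ge\pi/3$, for large $\Lambda$,

$$\frac{LV}{\lambda V}\le-\frac\Lambda4\sin^2\theta+|\sin\theta|+\mathsf g^{\theta\theta}\cos\theta\le-\frac18.$$

Elsewhere, $LV\le K\Lambda^2e^{\lambda/2}$. Since $\int LV\,d\mu=0$,

$$\mu(|\theta|\ge\pi/2)\le K\Lambda e^{-\Lambda/16}.\tag{13}$$

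*Step 3: a good event.* Run the diffusion generated by $L/\Lambda$ from $\mu$ for time $t_1=40\pi M$, which is two revolutions of the clock. Itô's formula gives

$$\tau(t)=\bar\tau(t)+Z_\tau(t),\qquad\bar\tau(t):=\tau(0)+\frac t{10M},\qquad dv=(\iota-v)\,dt+dZ_v.$$

Until some $|v|$ reaches $5$, each $Z$ has drift and quadratic variation rate at most $K/\Lambda$.

For $\zeta\le\zeta_0:=1/(100M)$, let $\mathcal G_\zeta$ be the event that all $|v(0)|\le4$ and all $|Z|\le\zeta$, up to time $t_1$ or this exit time if it is earlier. By (13) and the exponential martingale inequality, if $\Lambda\zeta\ge KM$ then

$$\mathbb P(\mathcal G_\zeta^c)\le Kn\Lambda e^{-\Lambda/16}+2ne^{-c\Lambda\zeta^2/M}.$$

The constants do not depend on $\gamma$. We can therefore fix an absolute $c_0$ such that, for all $\Lambda$ above a moderate threshold,

$$\mathbb P(\mathcal G_{\zeta_0}^c)\le e^{-c_0\Lambda/M^3},\qquad\mathbb P(\mathcal G_{\varrho/4})\ge\tfrac12.\tag{14}$$

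On $\mathcal G_\zeta$, integration by parts bounds $\big|\int_{t_0}^te^{-(t-t')}dZ_v(t')\big|$ by $2\zeta$. Hence $|v|\le4+2\zeta$, and the exit does not occur. Moreover, if $|\iota-\sigma|\le\varrho/4$ on $[t_0,t]$ for a bit $\sigma\in\{\pm1\}$, then

$$|v(t)-\sigma|\le e^{-(t-t_0)}|v(t_0)-\sigma|+\varrho/4+2\zeta.\tag{15}$$

*Step 4: the computation is correct on $\mathcal G_\zeta$.* Say that a coordinate *holds* $\sigma$ if $|v-\sigma|<\frac12$. In that case $\sigma\sin\theta\ge\frac15$, so $\operatorname{sg}(\sin\theta)$ is within $\gamma$ of $\sigma$. Say that it is *set* to $\sigma$ if $|v-\sigma|\le\frac14$. By (15) and continuity:

- An input within $\varrho/4$ of $\sigma$ for ten time units sets the coordinate to $\sigma$.
- A coordinate set to $\sigma$ keeps holding it for as long as holding it implies $|\iota-\sigma|\le\varrho/4$.

Divide time into cycles, during each of which $M\bar\tau$ runs from one multiple of $2\pi$ to the next. Since $|M\tau-M\bar\tau|\le0.01$, the signals behave as follows.

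- In the first half of a cycle, $q_2\le\gamma$. In the middle third of that half, $q_1\ge1-\gamma$.
- In the second half, the same holds with $q_1$ and $q_2$ exchanged.
- Each middle third lasts $10\pi/3>10$ time units.

Whenever $q_1>\gamma$, we have $\sin M\tau>\frac14$. Then $\tau$ and $\bar\tau$ lie in the same cycle, and $|\sin\tau|\ge1/(4M)\ge\gamma$. So at such times $q_0$ is within $\gamma$ of $1$ in cycles with $\bar\tau\in[0,\pi]$, and within $\gamma$ of $0$ in cycles with $\bar\tau\in[\pi,2\pi]$. Call these *reset* and *computing* cycles. All input errors below are at most $10K_S\gamma=\varrho/4$.

In a reset cycle, let $A=s^0$. In a computing cycle, suppose that $\beta$ was set to a string $A'$ in the previous cycle and still holds it, and let $A=S(A')$. Then $\beta$ keeps holding $A'$ through the first half, because $q_2\le\gamma$.

In either case, the first middle third sets $\alpha$ to $A$. The register $\alpha$ then holds $A$ for the rest of the cycle: either $q_1\le\gamma$, or both terms mixed in $\iota^\alpha$ are close to $A$. The second middle third sets $\beta$ to $A$. Afterwards both terms mixed in $\iota^\beta$ are close to $A$, so $\beta$ holds $A$ to the end of the cycle.

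There are $M/8=2^\ell$ cycles between the phases $\pi$ and $5\pi/4$. By induction, in any revolution that began after time $0$, both registers hold $\varsigma\mathbf 1$ at phase $5\pi/4$. This string is fixed by $S$, so all inputs stay within $\varrho/4$ of $\varsigma$ until phase $2\pi$. Reaching phase $11\pi/8$ takes more than $3M$ further time units, and $e^{-3M}\le\varrho/4$. By (15), in such a revolution,

$$|v-\varsigma|\le\varrho/2+2\zeta\quad\text{for all register coordinates, when }\bar\tau\in[11\pi/8,2\pi].\tag{16}$$

*Step 5: masses of two boxes.* Let $\mathcal B^\pm$ be the set of points whose angles are all within $\varrho$ of those of $\theta^\pm$. On $\mathcal G_{\zeta_0}$, (16) shows that the process is not in $\mathcal B^{-\varsigma}$ at time $t_1$.

The interval $[0,t_1]$ contains a complete revolution. On $\mathcal G_{\varrho/4}$, the process lies in $\mathcal B^\varsigma$ whenever $\bar\tau$ is within $\varrho/2$ of $3\pi/2$ during that revolution. This follows from (16) and $|d\theta/dv|\le\frac12$, and it accounts for a fraction $\varrho/(4\pi)$ of the time. Stationarity and (14) now give

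$$\mu(\mathcal B^{-\varsigma})\le e^{-c_0\Lambda/M^3},\qquad\mu(\mathcal B^\varsigma)\ge\frac\varrho{8\pi}.\tag{17}$$

*Step 6: from masses to densities.* Use the metric $\mathsf g$ throughout, and put $h=\log\rho$. The stationary equation reads

$$\Delta h=-|\nabla h|^2+\langle b,\nabla h\rangle+\operatorname{div}b.$$

We have $|b|\le2\sqrt n\Lambda$. There is also a moderate $K_1$, independent of $\Lambda$, such that $|\nabla b|$, $|\operatorname{div}b|$, $|\nabla\operatorname{div}b|$ and $|\mathrm{Ric}|$ are at most $K_1\Lambda$.

Let $G=\max|\nabla h|$. At a maximum point, $\nabla^2h\,\nabla h=0$ and $\Delta|\nabla h|^2\le0$. Bochner's formula then gives

$$\tfrac1n(\Delta h)^2\le|\nabla^2h|^2\le K_1\Lambda(2G^2+G).$$

Suppose $\Lambda>3K_1$ and $G\ge4\sqrt n\Lambda$. The stationary equation gives $-\Delta h\ge G^2/4$ at this point. Hence $G^2\le48nK_1\Lambda<16n\Lambda^2$, a contradiction. Thus $G\le4\sqrt n\Lambda$.

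On each box, $h$ therefore differs from its central value by at most $8n\Lambda\varrho$. The two boxes have volumes within a factor $4$ of each other. By (17) and the choice of $\varrho$,

$$h(\theta^\varsigma)-h(\theta^{-\varsigma})\ge\frac{c_0\Lambda}{M^3}-16n\Lambda\varrho+\log\frac\varrho{32\pi}=\frac{c_0\Lambda}{2M^3}+\log\frac\varrho{32\pi}.$$

This exceeds $2^\ell$ for all $\Lambda$ above a moderate threshold. ∎

### B.5 Proof of Theorem 3.3

We realize the diffusion of Lemma B.1 by a quartic loss. The parameters $\Lambda_0$, $N$ and $1/\eta$ below are moderate powers of two, chosen in this order.

*Step 1: encoding the drift.* Choose $\Lambda_0$ so that $\Lambda:=2\delta\Lambda_0/(45n)\ge\Lambda_*$. Let $z(\theta)\in\mathbb C^{4n^2}$ consist of $2n$ copies of each of the $2n$ numbers

$$\frac1{2n}\Big(1\pm\frac{\Lambda_0B_j(\theta)}N\Big)e^{\pm iN\theta_j},\qquad j=1,\dots,n.$$

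A direct computation gives

$$|z|^2=1+\frac{\Lambda_0^2|B|^2}{nN^2},\qquad\langle iz,dz\rangle=\frac{2\Lambda_0}n\sum_jB_j\,d\theta_j.$$

By Lemma A.2, the one-form $\omega=-\frac12\operatorname{tr}(C\,dH(z))$ satisfies

$$\omega=\Lambda\sum_jB_j\,d\theta_j+O(N^{-2})\quad\text{in }C^2.\tag{18}$$

The implied constant is moderate and independent of $N$. Choose $N$ so that this error and $|z|^2-1$ are at most $2^{-2\ell}$.

*Step 2: quadratic residuals.* By repeated squaring, the real and imaginary parts of $z$ are among the values $p_1,\dots,p_T$ of a program of polynomial length. Introduce variables $x_j\in\mathbb R^2$ for $j\le n$, variables $w_k\in\mathbb R$ for $k\le T$, and $y\in\mathbb R\times\mathbb C^{4n^2}$. The variable $w_k$ will represent $\eta^kp_k$. There are three groups of residuals.

1. For each circle, take $\frac12(|x_j|^2-1)$.
2. For each step of the program, take $w_k$ minus $\eta^k$ times the operation of that step. In the operation, replace each earlier value $p_i$ by $\eta^{-i}w_i$, and replace $(\cos\theta_j,\sin\theta_j)$ by $x_j$. For example, $p_k=p_ip_j$ gives $w_k-\eta^{k-i-j}w_iw_j$.
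3. Take all real coordinates of $y$, together with $y_0+\langle z,y'\rangle$ and $\langle(1+i)z,y'\rangle$. Here each real coordinate of $z$ is replaced by the corresponding $\eta^{-k}w_k$.

Every residual has degree at most two and rational coefficients of polynomial bit length. Let $F_1=y_0$. The common zero set is exactly

$$\mathcal M=\big\{x_j=(\cos\theta_j,\sin\theta_j),\ \ w_k=\eta^kp_k(\theta),\ \ y=0\ :\ \theta\in\mathbb T^n\big\}.$$

*Step 3: the reduced operator.* Let $J$ be the Jacobian of the first two groups of residuals along $\mathcal M$. Its rows are the radial unit vectors of the circles and, up to $O(\eta)$, the coordinate vectors of the $w_k$. The reason is that the derivative of the $k$-th residual in an earlier $w_i$ carries the factor $\eta^{k-i}$, and its derivatives in $x$ carry $\eta^k$.

Consequently, with $\mathsf g$ the induced metric in the angles $\theta$,

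$$JJ^\top=I+O(\eta),\qquad\mathsf g=I+O(\eta^2)\qquad\text{in }C^3(\mathbb T^n).$$

The implied constants are moderate and independent of $\eta$.

Since $y=0$ on $\mathcal M$, the Hessian there is $J^\top J\oplus H(z)$. For small $\eta$, Assumption 2.1 holds and the normal eigenvalues lie in $[\frac12,5]$.

Under (7) the noise is isotropic in $(x,w)$, so $a=I$ and $m=0$. On the normal directions within the $(x,w)$-space, $C$ is the inverse Hessian. Hence (4) is $\Delta_{\mathsf g}+\langle b,\nabla\cdot\rangle_{\mathsf g}$, with

$$b=\mathsf g^{-1}\Big(\omega-\tfrac12\,d\log\det JJ^\top\Big).$$

By (18), a moderate choice of $\eta$ makes $\mathsf g$ and $b$ satisfy the hypotheses of Lemma B.1.

*Step 4: conclusion.* Let $x^\pm$ be the minimizers over $\theta^\pm$. Lemma B.1 gives

$$\log\rho(x^\varsigma)-\log\rho(x^{-\varsigma})\ge2^\ell.$$

The instance is built in polynomial time. Its length $s$ is therefore polynomial in $\ell$, and $2^\ell\ge2^{s^c}$ for some fixed $c>0$. Deciding which density is larger reveals $\varsigma$, which proves hardness.

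Rounding errors in the program grow by at most a moderate factor. So the coordinates of $x^\pm$ can be computed to any number of digits in polynomial time.

Finally, for $\delta=0$, Corollary 3.1 gives $\rho\propto(\det JJ^\top\det H(z))^{-1/2}$. The first determinant is close to $1$, and the second is close to $8$ because $|z|$ is close to $1$. The ratio of any two values of $\rho$ therefore lies in $[\frac12,2]$. ∎
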